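# The Threshold of the Perfect Sampler for the Q-Ising with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, asymptotically in the number $Q$ of grey levels, where monotone coupling from the past for the Q-Ising with log-concave noise ceases to be efficient. On $d$-dimensional lattices with $d\ge3$, the threshold for the smoothing parameter is $\beta=(2\pi g+o(1))/Q$, where $g$ is the effective resistance from a vertex of $\mathbb Z^d$ to infinity. The same formula holds for the class of all graphs of maximum degree $\Delta\ge4$, with $g=(\Delta-1)/(\Delta(\Delta-2))$. Below the threshold, we prove a Brascamp–Lieb inequality for the discrete posterior and deduce an expected running time $O(n\log n)$ for every observed image. Above it, we show that the prior itself has a bottleneck when $Q$ is even, so that the running time is exponential in a power of $n$.

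## 1 Introduction

Coupling from the past, due to Propp and Wilson [15], turns a monotone Markov chain into a *perfect sampler*: the algorithm decides by itself when to stop, and its output has exactly the stationary distribution. What remains to be understood, for a given model, is the range of parameters in which it stops quickly.

We study this range for the *Q-Ising*, a prior for the Bayesian restoration of grey-scale images [12]. Let $G=(V,E)$ be a graph over $n$ vertices, and let $[Q]=\{1,\dots,Q\}$. When the noise acts independently at each vertex, the posterior is

$$\mu(x)\propto\exp\Big(-\beta\sum_{uv\in E}(x_u-x_v)^2-\sum_{v\in V}U_v(x_v)\Big),\qquad x\in[Q]^V, \tag{1}$$

where the *local field* $U_v$ is the negative log-likelihood of the observation at $v$. We call the noise *log-concave* if every $U_v$ is convex. We call the fields *$\alpha$-convex* if every $U_v(k)-\alpha k^2$ is convex. A Gaussian noise gives $U_v(k)=\alpha(k-y_v)^2$.

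Gibbs [7] proved rapid convergence for a version of (1) with continuous grey values, and Huber [11] gave a perfect sampler for that version. Yamamoto, Kijima and Matsui [18] treated the discrete model on the square lattice. They obtained the expected running time $O(n\log n)$ for any noise when $\beta$ is at most about $1/(16Q^2)$, and for a Gaussian noise when $\alpha\ge8Q^2\beta+3\ln(Q/2)$.

**Remark 1.** *It is suggested in [18, Remark 1] that the continuous analysis might apply when $Q$ is large. With continuous values and log-concave noise, the posterior is log-concave for every $\beta$. This leads to the question of this paper: at which $\beta$ does the restriction to $Q$ levels begin to obstruct the sampler?*

The answer involves electrical resistance. We say that $G$ is *$(\Delta,N,g)$-resistive* if its degrees are at most $\Delta$, and each vertex $w$ lies in a connected set $B_w$ of at most $N$ vertices such that the effective resistance from $w$ to $V\setminus B_w$ is at least $g$. For $\mathbb G=\mathbb Z^d$ or the $\Delta$-regular tree $\mathbb T_\Delta$, let $g(\mathbb G)$ be the resistance from a vertex to infinity. Running times count single-site updates of the sampler of [18].

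**Theorem 1.1 (log-concave noise).** *Let $0<g\le2/(\Delta+1)$ and $0<\kappa<2\pi g$. There are $C$ and $Q_0$, depending only on $\Delta,N,g,\kappa$, with the following property. For $Q\ge Q_0$, $0\le\beta\le\kappa/Q$, any $(\Delta,N,g)$-resistive graph, and any $\alpha$-convex fields with $\alpha\ge0$, the expected running time is at most*

$$C\Big(1+\frac1{\alpha Q+e^{-\pi Q/2}}\Big)\,n\ln(nQ).$$

**Theorem 1.2 (uninformative noise).** *Let $\mathbb G$ be $\mathbb Z^d$ with $d\ge3$ or $\mathbb T_\Delta$ with $\Delta\ge4$, and let $\kappa>2\pi g(\mathbb G)$. There is $\beta_0=\beta_0(\mathbb G,\kappa)>0$ with the following property. If $Q$ is even, $\kappa/Q\le\beta\le\beta_0$ and $U_v\equiv0$, then for some $c>0$ independent of $n$ the expected running time is at least*

- *$\exp(cn^{1-2/d})$ on all large $d$-dimensional tori of even side, in case $\mathbb G=\mathbb Z^d$;*
- *$\exp(cn)$ on a random $\Delta$-regular graph, with probability tending to one along even $n$, in case $\mathbb G=\mathbb T_\Delta$.*

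For a class of graphs, let $\beta^*(Q)$ be the supremum of those $b$ such that, for each $\beta\le b$, the expected running time is polynomial in $n$ uniformly over the class and over convex fields.

**Corollary 1.3.** *As $Q\to\infty$, we have $Q\beta^*(Q)\to2\pi g(\mathbb Z^d)$ for the subgraphs of $d$-dimensional tori, $d\ge3$. For $d=3$ this limit is about $1.588$. For the graphs of maximum degree $\Delta\ge4$,*

$$Q\beta^*(Q)\to\frac{2\pi(\Delta-1)}{\Delta(\Delta-2)}.$$

The constant has a heuristic explanation. The Gaussian free field has variance $s^2=g/(2\beta)$. The two ends of $[Q]$ produce a convex potential of strength about $e^{-Q^2/(8s^2)}$, while integrality produces a periodic potential of strength about $e^{-2\pi^2s^2}$. They balance at $\beta=2\pi g/Q$.

Each effect has been studied separately: the first by Bricmont, El Mellouki and Fröhlich [3] and Sakagawa [16] for real heights between two walls, and the second by Göpfert and Mack [9] for unbounded integer heights on $\mathbb Z^3$. These are the closest earlier results that we know, and they do not compare the two effects. The main difficulty in Theorem 1.1 is to compare two exponentially small quantities uniformly over convex fields, which are neither small nor symmetric. The passage from covariances to mixing follows Bauerschmidt and Dagallier [1] and Chen and Eldan [4].

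**Remark 2.** *On the square lattice, Theorem 1.1 applies with any $\kappa<4\pi/5$. We do not claim sharpness there. Log-concavity cannot be dropped, since fields that allow only the values $1$ and $Q$ give an Ising model with coupling $\beta(Q-1)^2$. Theorem 1.2 concerns this sampler only, and makes no assertion for $\beta>\beta_0$.*

## 2 The probability model and the Markov chain

### 2.1 The probability model

Let $L$ be the Laplacian, so that $\langle x,Lx\rangle=\sum_{uv\in E}(x_u-x_v)^2$. We write $M_B$ for the principal submatrix of $M$ on $B$, and $e_v$ for a unit coordinate vector.

A convex field is finite on a nonempty interval of $[Q]$ and equals $+\infty$ on the rest of $\mathbb Z$. On that interval,

$$U''(k)=U(k+1)-2U(k)+U(k-1)\in[0,\infty].$$

Boundary conditions only add convex terms to the fields, and so they are covered by (1).

The resistance from $w$ to $V\setminus B$ is the reciprocal of the minimum of $\langle f,Lf\rangle$ over $f:V\to[0,1]$ with $f_w=1$ and $f=0$ off $B$. We use the following standard facts [14].

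- By the Nash-Williams inequality, for any $g<g(\mathbb T_\Delta)=(\Delta-1)/(\Delta(\Delta-2))$ there is $N$ such that all graphs of maximum degree $\Delta$ are $(\Delta,N,g)$-resistive.
- By Rayleigh monotonicity, for any $g<g(\mathbb Z^d)$ there is $N$ such that all subgraphs of the tori $(\mathbb Z/\ell\mathbb Z)^d$ are $(2d,N,g)$-resistive. Here $g(\mathbb Z^2)=\infty$.

For the graphs of Theorem 1.2, with $\Delta=2d$ in the lattice case, we have

$$g(\mathbb G)<2/(\Delta+1). \tag{2}$$

For the tree this is immediate. For the lattice, $2d\,g(\mathbb Z^d)$ is the mean of $(1-d^{-1}\sum_i\cos k_i)^{-1}$ over $k\in[-\pi,\pi]^d$. It is nonincreasing in $d$ by Jensen's inequality, and for $d=3$ it equals $1.516\ldots<12/7$.

### 2.2 The Markov chain

The Gibbs sampler chooses $v\in V$ uniformly and redraws $x_v$ from its conditional distribution. We implement the redrawing by applying the inverse distribution function to a uniform random number. This update function preserves the coordinatewise order on $[Q]^V$ [18, Section 3.2]. Indeed, raising a neighbour of $v$ by one multiplies the conditional weight of $k$ by a constant times $e^{2\beta k}$.

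## 3 The Perfect Sampler

### 3.1 The monotone coupling from the past

The sampler runs the chains started from the constant images $1$ and $Q$ from time $-t$ to time $0$, with common random choices. It tries $t=1,2,4,\dots$, reusing the earlier choices, until the two chains agree at time $0$. Let $T$ be the time at which these two chains meet when run forward.

**Theorem 3.1 (Propp and Wilson [15]).** *The output has distribution $\mu$, and the expected running time is within absolute constant factors of $\mathrm E[T]$. Moreover, $\Pr\{T>t\}$ is submultiplicative in $t$.*

### 3.2 Two bounds on the coalescence time

Write $\mathrm{Ent}_\mu f=\mu[f\ln f]-\mu[f]\ln\mu[f]$. Let $\mathrm{Ent}_vf$ be the same quantity for the conditional distribution of $x_v$ given the other coordinates.

**Lemma 3.1.** *Suppose that $\beta\Delta\le1$, $J\ge1$, and*

$$\mathrm{Ent}_\mu f\le J\sum_v\mu[\mathrm{Ent}_vf]\qquad\text{for all }f\ge0. \tag{3}$$

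*Then $\mathrm E[T]=O(Jn\ln(nQ))$.*

*Proof.* By (3) and convexity, each step multiplies the relative entropy with respect to $\mu$ by at most $1-1/(Jn)$.

After $O(n\ln(nQ))$ steps, every vertex has been chosen, except with probability $1/(8nQ)$. Condition on such a sequence of vertices, and let $\mu_0$ be the product measure (1) with $\beta=0$. Considering the last update at each vertex, we see that the current state is $x$ with probability at most $e^{Q^2n}\mu_0(x)\le e^{2Q^2n}\mu(x)$. The relative entropy is thus at most $2Q^2n$.

By Pinsker's inequality, both chains are within total variation distance $1/(4nQ)$ of $\mu$ at some time $t=O(Jn\ln(nQ))$. Since they are ordered, their expected $\ell^1$ distance is then at most $1/2$. Hence $\Pr\{T>t\}\le1/2$, and Theorem 3.1 applies. □

Put $\sigma_v=x_v-(Q+1)/2$ and $\mathcal M=\{|\sum_v\sigma_v|\le Q\}$.

**Lemma 3.2.** *If $U_v\equiv0$ and $\mu(\mathcal M)\le1/3$, then $\mathrm E[T]=\Omega(1/\mu(\mathcal M))$.*

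*Proof.* By symmetry, the two events $\{\pm\sum\sigma_v>Q\}$ have probability at least $1/3$ each. Start one chain from $\mu$ conditioned on each event. Their distributions are at most $3\mu$ at all times, and one of them must visit $\mathcal M$ by the time they meet. They have met by time $T$, so $\Pr\{T\le t\}\le6t\mu(\mathcal M)$. □

## 4 Expected Running Time

We first state three known results.

**Theorem 4.1 (Griffiths–Ginibre inequalities [8]).** *Consider real spins $z_v$ with even single-site measures and weight $\exp(\sum J_{uv}z_uz_v)$, where $J_{uv}\ge0$ and all moments are finite. Let $F$ and $F'$ be products of coordinates $z_v$ and of bounded nonnegative nondecreasing functions of single $|z_v|$. Then $\mathrm E[F]\ge0$ and $\mathrm{Cov}(F,F')\ge0$.*

In particular, multiplying the weight by a nonnegative nonincreasing function of $|z_v|$ cannot increase $\mathrm E[F]$.

**Theorem 4.2 (conservation of entropy [4, Sections 2.4.2 and 3.2.3]).** *Let $\mu$ have finite support in $\mathbb R^n$, let $M\succeq0$, and put $\mu_{t,h}\propto\mu\,e^{-t\langle x,Mx\rangle+\langle h,x\rangle}$. Suppose that $\|\mathrm{Cov}(\mu_{t,h})\|\le\chi(t)$ for all $h$ and all $t\in[0,1]$. Then there is a random $h$ with $\mathrm E[\mu_{1,h}]=\mu$ such that, for all $f\ge0$,*

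$$\mathrm{Ent}_\mu f\le\exp\Big(2\|M\|\int_0^1\chi(t)\,dt\Big)\,\mathrm E[\mathrm{Ent}_{\mu_{1,h}}f].$$

**Theorem 4.3 (Gaussian domination [5]).** *On a torus of even side with $U_v\equiv0$, every $f\in\mathbb R^V$ satisfies*

$$\mu[e^{\langle Lf,\sigma\rangle}]\le e^{\langle f,Lf\rangle/(4\beta)}. \tag{4}$$

### 4.1 Log-concave noise

In this subsection, $Q$ is large and $0\le\beta\le\kappa/Q$. The positive constants $c,C$ depend only on $\Delta,N,g,\kappa$. We write $X\lesssim Y$ for $X\le Q^CY$.

Choose $a_0>0$ so small that $\theta=(\kappa/g+a_0N)^{-1}>1/(2\pi)$, and put

$$a=a_0/Q,\quad A=\beta L+aI,\quad m=ae^{-\pi Q/2},\quad\eta=e^{-\pi^2\theta Q/2},\quad\zeta=e^{-Q/(4\theta)}.$$

The condition $\theta>1/(2\pi)$ gives

$$e^{cQ}\eta^2\le e^{-\pi Q/2}\le e^{-cQ}\zeta. \tag{5}$$

**Lemma 4.1.** *Let $\nu(x)\propto\exp(-\langle x,Ax\rangle-\sum_vU_v(x_v))$ on $[Q]^V$, with convex fields. Then $\|\mathrm{Cov}(\nu)\|\le1/a$. If $\beta\ge Q^{-3}$, then*

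$$\|\mathrm{Cov}(\nu)\|\le\frac1{2(a+m)}.$$

The real Gaussian measure without fields has norm exactly $1/(2a)$, so the content of the lemma is the gain $m$. We will measure both the gain from convexity and the loss from integrality by

$$b_v=\nu[\min\{1,U_v''(x_v)\}],\qquad b(B)=\sum_{v\in B}b_v.$$

We need five propositions. Fix $w\in V$, let $B=B_w$, and put $\mathcal E(q)=\langle q,A_B^{-1}q\rangle$ for $q\in\mathbb Z^B$.

**Proposition 4.2.** *If $j\in\{1,2\}$ and $|q_w|\ge j$, then $\mathcal E(q)\ge j\theta Q$. Moreover, for $\lambda\in[1/4,1]$,*

$$\sum_{q\ne0}e^{-\lambda\pi^2\mathcal E(q)}\le e^{-cQ},\qquad\sum_{|q_w|\ge j}|q|^2e^{-\lambda\pi^2\mathcal E(q)}\le C\eta^{2\lambda j}.$$

*Proof.* For any nonzero $f$ supported in $B$, the Cauchy–Schwarz inequality gives

$$\mathcal E(q)\ge\frac{Q\langle q,f\rangle^2}{\kappa\langle f,Lf\rangle+a_0|f|^2}.$$

If $q_w\ne0$ and $q$ has constant sign, take the minimizer in the definition of the resistance, which gives $\theta Q$. If $q_u>0>q_v$, take $f=e_u-e_v$, which gives $4Q/(\kappa(2\Delta+2)+2a_0)\ge\theta Q$. If $|q_w|\ge2$, take $f=e_w$, which gives $4Q/(\kappa\Delta+a_0)\ge2\theta Q$. The last two cases use $g\le2/(\Delta+1)$.

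The sums are bounded by combining these estimates with $\mathcal E(q)\ge cQ|q|^2$ and $|B|\le N$. □

**Proposition 4.3.** *Let $\nu_B$ be the conditional distribution of $x_B$ given any values outside $B$, and let $\mathsf b(x)=\sum_{v\in B}\min\{1,U_v''(x_v)\}$. There is $y\in[1,Q]^B$ such that the measure $\gamma(x)\propto e^{-\langle x-y,A_B(x-y)\rangle}$ on $\mathbb Z^B$ satisfies*

$$\zeta\lesssim d_{\rm TV}(\nu_B,\gamma)\lesssim\nu_B[\mathsf b].$$

*In particular, $b(B)\gtrsim\zeta$.*

*Proof.* The outside values add linear terms to the fields, which does not change $U_v''$. Interpolate the resulting fields linearly between integers, and let $y$ minimize $\langle x,A_Bx\rangle+\sum_vU_v(x_v)$ over real $x$. By optimality,

$$\tilde U_v(t)=U_v(t)-U_v(y_v)+2(A_By)_v(t-y_v)\ge0.$$

This function vanishes at $y_v$, and by piecewise linearity also at $\lfloor y_v\rfloor$. With $F=e^{-\sum\tilde U_v}\le1$ we have $\nu_B=\gamma F/\gamma[F]$, and hence $d_{\rm TV}(\nu_B,\gamma)\le\gamma[1-F]$. The normalizing constant of $\gamma$ lies between $c$ and $Q^C$.

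For the lower bound, choose $|t|\le(Q+1)/2$ with $y_w+t\in\{0,Q+1\}$. At the point $y+tA_B^{-1}e_w/\mathcal E(e_w)$, the quadratic form in $\gamma$ equals

$$t^2/\mathcal E(e_w)\le Q/(4\theta)+C.$$

Since $\|A_B\|\le C/Q$, rounding the coordinates other than $w$ changes the form by at most $C$. We obtain a point outside $[Q]^B$ whose $\gamma$-probability is $\gtrsim\zeta$.

For the upper bound, fix $x\in\mathbb Z^B$. Round the segment from $y$ to $x$ down, and order simultaneous jumps arbitrarily. This gives a coordinatewise monotone lattice path $x^0=\lfloor y\rfloor,x^1,\dots$ ending at $x$, within $\ell^\infty$ distance one of the segment. Along it, $F$ is nonincreasing and starts at $1$.

Let $x^0,\dots,x^l$ be the points of the path with $F>0$. They lie in $[Q]^B$, so $l\le NQ$. The quadratic form increases along the segment and is $C$-Lipschitz on $[0,Q+1]^B$. Therefore $\gamma(x)\le C\gamma(x^j)$ for $j\le l$.

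Consider the step leaving $x^i$, $i\le l$, in a coordinate $v$. The increase of $\tilde U_v$ is at most the sum of $U_v''$ over the integers from $\lfloor y_v\rfloor$ to $x^i_v$. Hence

$$F(x^i)-F(x^{i+1})\le F(x^i)\sum_{j\le i}\mathsf b(x^j)\le\sum_{j\le l}F(x^j)\mathsf b(x^j).$$

Summing over $i$ gives

$$\gamma(x)(1-F(x))\le CQ\,\gamma[F\mathsf b]\le CQ\,\nu_B[\mathsf b].$$

Now sum over the at most $Q^C$ points with $\|x\|_\infty\le Q^2$. The other points have total $\gamma$-probability at most $e^{-cQ^3}$, which is negligible by the lower bound. The last assertion follows by averaging over the outside values. □

We now use duplicate variables, as in Lebowitz [13]. Let $x,x'$ be independent samples from $\nu$, and put

$$s=x+x',\qquad z=x-x',\qquad p=s\bmod2\in\{0,1\}^V.$$

Then $2\,\mathrm{Cov}(x_u,x_v)=\mathrm E[z_uz_v]$. Let $\rho_p\propto e^{-\langle z,Az\rangle/2}$ on $p+2\mathbb Z^V$. Given $s$, the distribution of $z$ is proportional to $\rho_p(z)\prod_ve^{-W_v(|z_v|)}$, where

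$$W_v(k)=U_v\Big(\frac{s_v+k}2\Big)+U_v\Big(\frac{s_v-k}2\Big)-U_v\Big(\frac{s_v+p_v}2\Big)-U_v\Big(\frac{s_v-p_v}2\Big).$$

On $\{p_v,p_v+2,\dots\}$, the function $W_v$ is nondecreasing, vanishes at $p_v$, and is infinite for $k\ge Q$. By Theorem 4.1,

$$0\le\mathrm E[z_uz_v\mid s]\le\rho_p[z_uz_v]. \tag{6}$$

Let $P(u,v)=\beta/A_{uu}$ for $uv\in E$, and $P(u,v)=0$ otherwise. Its row sums are at most $r=\kappa\Delta/(\kappa\Delta+a_0)<1$. Put

$$K=\sum_{0\le k\le Q^2}P^k,\qquad K_\infty=\sum_{k\ge0}P^k.$$

Then $A^{-1}(u,v)=K_\infty(u,v)/A_{vv}$.

**Proposition 4.4.** *Let $\rho\propto e^{-\langle z,Az\rangle/2}$, where each coordinate ranges over $2\mathbb Z$, $2\mathbb Z+1$ or $\mathbb R$.*

*(i) Pin some coordinates at real values, and raise the pinned value at $v$ by $t>0$. The mean of $z_u$ rises by $t\delta_u$, where $0\le\delta_u\le1$ and $\sum_u\delta_u\le C$. If only $v$ is pinned, then $\delta_u\ge cK(u,v)$.*

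*(ii) We have $\rho[|z_v|]\lesssim1$. If $z_v$ ranges over $p_v+2\mathbb Z$, then $\rho(|z_v|=p_v)\gtrsim1$, and $\rho(|z_v|=k+2)\ge c\rho(|z_v|=k)$ for $0\le k\le Q$.*

*Proof.* Given the other coordinates, $z_u$ has weight $e^{-A_{uu}(z_u-h)^2/2}$ with $h=(Pz)_u$. Since $c/Q\le A_{uu}\le C/Q$, Poisson summation shows that its mean has derivative $1+O(e^{-cQ})$ in $h$. The two pinned measures admit a monotone coupling [10]. Hence $\delta\ge0$, and at unpinned vertices

$$(1-Q^{-2})P\delta\le\delta\le(1+Q^{-2})P\delta.$$

As $(1+Q^{-2})r<1$, the maximum of $\delta$ is $\delta_v=1$.

Iterate the inequality $\delta\le e_v+(1+Q^{-2})P\delta$. By reversibility, the column sums of $P^k$ are at most $Cr^k$, so $\sum_u\delta_u\le C$. If only $v$ is pinned, iterating $\delta\ge(1-r)e_v+(1-Q^{-2})P\delta$ gives the lower bound in (i).

Let $Z(t)$ be the partition function with $z_v$ pinned at $t$. It is even, and $-Z'(t)/Z(t)$ is the mean of $(Az)_v$. All means vanish at $t=0$, so by (i) they lie in $[0,t]$ for $t\ge0$. Thus $at\le-Z'(t)/Z(t)\le A_{vv}t$, which implies (ii). □

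The next proposition is the gain from convexity.

**Proposition 4.5.** *For all $u,v\in V$,*

$$\mathrm E[z_uz_v]\le\mathrm E\big[\rho_p[z_uz_v]\big]-Q^{-C}K(u,v)\,b_v.$$

*Proof.* Fix $s$ and put $\omega=1-e^{-W_v}$. By Theorem 4.1, dropping all the $W$'s except $W_v$ can only increase the mean of $z_uz_v$. Therefore

$$\rho_p[z_uz_v]-\mathrm E[z_uz_v\mid s]\ge\mathrm{Cov}_{\rho_p}\big(\phi(|z_v|),\omega(|z_v|)\big),$$

where $\phi(k)=k\,\rho_p[z_u\mid z_v=k]$.

By Proposition 4.4(i), $\phi$ is nondecreasing, and $\phi(k)-\phi(p_v)\ge cK(u,v)$ for $k\ge p_v+2$. Write the covariance using two independent copies of $|z_v|$, and keep only the terms in which one copy equals $p_v$. Since $\omega(p_v)=0$, Proposition 4.4(ii) shows that the covariance is $\gtrsim K(u,v)\rho_p[\omega(|z_v|)]$.

Since $\omega(k)=1$ for $k\ge Q$, Proposition 4.4(ii) and Theorem 4.1 give

$$\rho_p[\omega(|z_v|)]\ge c\rho_p[\omega(|z_v|+2)]\ge c\,\mathrm E[\omega(|z_v|+2)\mid s].$$

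Finally, let $k_-\le k_+$ be the values $x_v,x'_v$ in order. By convexity,

$$W_v(|z_v|+2)\ge[U_v(k_++1)-U_v(k_+)]-[U_v(k_-)-U_v(k_--1)]\ge U_v''(x_v).$$

Thus $\omega(|z_v|+2)\ge\frac12\min\{1,U_v''(x_v)\}$. Averaging over $s$ completes the proof. □

Let $S=\sum_vz_v$ and $\varepsilon_w(p)=\rho_p[(Az)_wS]-1$. Since $A\mathbf 1=a\mathbf 1$,

$$\rho_p[z_uS]=\frac1a+\sum_wA^{-1}(u,w)\,\varepsilon_w(p). \tag{7}$$

Thus $\varepsilon_w$ is the loss from integrality. A bound that is uniform in $p$ would lose a factor of two in the threshold. We recover this factor by averaging over the parity at $w$.

**Proposition 4.6.** *We have $|\varepsilon_w(p)|\lesssim\eta$ for every $p$, and $|\mathrm E[\varepsilon_w(p)]|\le e^{-cQ}b(B_w)$.*

*Proof.* Let $\tilde\rho$ be obtained from $\rho_p$ by letting $z_w$ range over $\mathbb R$. It does not depend on $p_w$. Put

$$X_j=\tilde\rho[e^{i\pi jz_w}],\qquad Y_j=\tilde\rho[Se^{i\pi jz_w}].$$

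The derivative of $Se^{-\langle z,Az\rangle/2}$ in $z_w$ is $(1-(Az)_wS)e^{-\langle z,Az\rangle/2}$. Poisson summation in $z_w$, followed by integration by parts, therefore gives

$$\varepsilon_w(p)=\frac{\sum_{j\in\mathbb Z}(-1)^{jp_w}\,i\pi jY_j}{\sum_{j\in\mathbb Z}(-1)^{jp_w}X_j}. \tag{8}$$

To estimate the coefficients, condition on $z$ outside $B=B_w$. The Gaussian weight of $z_B$ is then centred at a point $y$ that depends linearly on the values on the outer boundary $\partial B$, with $\|y\|_\infty\le\sum_{v\in\partial B}|z_v|$. By Poisson summation on $B\setminus\{w\}$, the conditional mean of $e^{i\pi jz_w}$ is

$$\frac{\sum_{q:\,q_w=j}\pm e^{i\pi\langle q,y\rangle-\pi^2\mathcal E(q)/2}}{\sum_{q:\,q_w=0}\pm e^{i\pi\langle q,y\rangle-\pi^2\mathcal E(q)/2}},$$

where the sign is $\prod_{v\in B\setminus\{w\}}(-1)^{q_vp_v}$. The denominator is $1+O(e^{-cQ})$.

Inserting a factor $z_v$ with $v\in B$ multiplies each term of the numerator by $y_v+i\pi(A_B^{-1}q)_v$. For the part of $S$ outside $B$, note that the displayed ratio depends only on $z_{\partial B}$. We may thus replace that part by its conditional mean given $z_{\partial B}$. By symmetry and Proposition 4.4(i), this mean is at most $C\sum_{v\in\partial B}|z_v|$ in absolute value.

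Propositions 4.2 and 4.4(ii) now give

$$\sum_{|j|\ge k}|j|\,(|X_j|+|Y_j|)\lesssim\eta^k\qquad(k=1,2).$$

Put $\xi=i\pi(Y_1-Y_{-1})$, a function of $p$ that does not depend on $p_w$. Since $X_0=1$, (8) yields

$$|\xi|\lesssim\eta,\qquad|\varepsilon_w(p)-(-1)^{p_w}\xi|\lesssim\eta^2.$$

This proves the first assertion.

For the second, condition on both $x$ and $x'$ outside $B$. Then $(-1)^{p_w}\xi$ is a combination of the characters $\prod_{v\in D}(-1)^{x_v+x'_v}$, where $w\in D\subseteq B$, with coefficients $\lesssim\eta$. Let $\gamma,\gamma'$ be the measures given by Proposition 4.3 for the two copies. Poisson summation and Proposition 4.2 give

$$\Big|\gamma\Big[\prod_{v\in D}(-1)^{x_v}\Big]\Big|\le2\sum_{q\equiv\mathbf 1_D\ (\mathrm{mod}\ 2)}e^{-\pi^2\mathcal E(q)/4}\le C\eta^{1/2},$$

and likewise for $\gamma'$. Each character therefore has mean $O(\eta)$ under $\gamma\otimes\gamma'$.

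Add the total variation errors from Proposition 4.3, and average over the outside values. We obtain

$$|\mathrm E[\varepsilon_w(p)]|\lesssim\eta^2+\eta\,b(B).$$

Since $b(B)\gtrsim\zeta$, the assertion follows from (5). □

*Proof of Lemma 4.1.* The covariance matrix is symmetric and has nonnegative entries, so it suffices to bound its row sums. The first assertion follows from (6), (7) and $|\varepsilon_w|\le1$.

Let $\beta\ge Q^{-3}$, fix $u$, and put $\Sigma=\sum_wK_\infty(u,w)b(B_w)$. The term $w=u$ shows that $\Sigma\gtrsim\zeta$.

We have $K_\infty(u,w)P(w,v)\le K_\infty(u,v)$, and $P(w,v)\gtrsim1$ on edges. Since $B_w$ is connected, $K_\infty(u,w)\lesssim K_\infty(u,v)$ for $v\in B_w$. Each $v$ lies in at most $C$ of the sets $B_w$. Hence

$$\Sigma\lesssim\sum_vK_\infty(u,v)b_v\le\sum_vK(u,v)b_v+Cr^{Q^2}.$$

The last term is negligible because $\Sigma\gtrsim\zeta$. Combining Propositions 4.5 and 4.6 with (7) and (5), we conclude that

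$$2\sum_v\mathrm{Cov}(x_u,x_v)\le\frac1a+\Big(\frac{e^{-cQ}}a-Q^{-C}\Big)\Sigma\le\frac{1-e^{-\pi Q/2}}a\le\frac1{a+m}.\qquad\square$$

*Proof of Theorem 1.1.* If $\beta<Q^{-3}$, we argue as in [18]. Raising a neighbour by one raises a conditional mean by at most $\beta Q^2/2$. The expected $\ell^1$ distance of the two chains thus contracts by a factor $1-1/(2n)$ at each step, which suffices.

Let $\beta\ge Q^{-3}$. For $0\le t\le a$ and any convex fields, we claim that the measure $\nu_t\propto\exp(-\beta\langle x,Lx\rangle-t|x|^2-\sum U_v)$ satisfies

$$\|\mathrm{Cov}(\nu_t)\|\le\frac1{2(t+m)}. \tag{9}$$

For $t=a$ this is Lemma 4.1. Otherwise let $\tau=a-t$, and let $y$ be the sum of $x\sim\nu_t$ and an independent $N(0,I/(2\tau))$ vector. Lemma 4.1 applies to $x$ given $y$. Hence the negative log-density of $y$ has Hessian

$$2\tau I-4\tau^2\,\mathrm{Cov}(x\mid y)\succeq2\tau\,\frac{t+m}{a+m}\,I.$$

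The Brascamp–Lieb inequality [2] bounds $\mathrm{Cov}(y)$ by the inverse of the right-hand side. Subtracting $I/(2\tau)$ gives (9).

Put $\alpha'=\min\{\alpha,a\}$, and apply Theorem 4.2 twice. First take $M=(a-\alpha')I$. By (9), this costs a factor $(a+m)/(\alpha'+m)$. Next take $M=\beta(2\Delta I-L)$. The intermediate measures are covered by the first assertion of Lemma 4.1, with $(1-t)\beta$ in place of $\beta$, so this costs a factor $e^{4\Delta\beta/a}\le C$.

The resulting measures are product measures, and so they satisfy (3) with $J=1$. Moreover, $\mu[\mathrm{Ent}_vf]$ is concave in $\mu$, being the infimum of $\mu[f\ln(f/h)-f+h]$ over positive functions $h$ that do not depend on $x_v$. Therefore $\mu$ satisfies (3) with

$$J=C\,\frac{a+m}{\alpha'+m}\le C'\Big(1+\frac1{\alpha Q+e^{-\pi Q/2}}\Big).$$

Lemma 3.1 completes the proof. □

### 4.2 Uninformative noise

In this subsection, $\mathbb G$ and $\kappa$ are as in Theorem 1.2, $g=g(\mathbb G)$, and $U_v\equiv0$. Since $Q$ is even, the spins $\sigma_v$ lie in $\mathbb Z+\frac12$.

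Let $\Gamma=L^{-1}$ be the Green function of $\mathbb G$, whose diagonal entries equal $g$. For a finite set $B$, let $\Gamma_B=L_B^{-1}$, and let $h_v^B$ be the exit distribution from $B$ of the simple random walk started at $v$. Then $y_v^B=\langle h_v^B,\sigma\rangle$ is the harmonic extension of $\sigma$ into $B$, and

$$\langle h_v^B,\Gamma h_v^B\rangle=g-\Gamma_B(v,v). \tag{10}$$

Fix an origin $o$. We call an infinite-volume Gibbs measure on $\mathbb G$ *centred* if

- **(a)** it satisfies (4) for all finitely supported $f$, and
- **(b)** for each $v$, $y_v^B\to0$ in probability as $B$ runs through growing balls around $o$.

We show that no such measure exists, and then that one would exist in the absence of a bottleneck.

**Lemma 4.7.** *There is $\beta_0>0$ such that no Gibbs measure is centred when $\kappa/Q\le\beta\le\beta_0$.*

*Proof.* Suppose that $\nu$ is centred. For finitely supported $h$, apply (a) with $f=\Gamma_Bh$, so that $\langle Lf,\sigma\rangle=\langle h,\sigma-y^B\rangle$. Letting $B$ grow and using (b), we get

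$$\nu[e^{\langle h,\sigma\rangle}]\le e^{\langle h,\Gamma h\rangle/(4\beta)}. \tag{11}$$

In particular, $Y=2\beta(L\sigma)_o$ satisfies $\nu[Y^2]\le2\beta\Delta$. We will contradict this bound. Below, $o(1)$ refers to $\beta\to0$, uniformly in $Q\ge\kappa/\beta$.

For a ball of radius $R$, the quantity $g-\Gamma_B(o,o)$ is $O(R^{2-d})$ on the lattice and $O((\Delta-1)^{-R})$ on the tree. So we can fix a ball with $|B|\le\beta^{-C}$ and $g-\Gamma_B(o,o)\le\beta/20$. Write $y=y^B$. By (10) and (11), $\nu[y_o^2]\le1/40$, and hence

$$\nu[\cos2\pi y_o]\ge1-2\pi^2/40>1/2. \tag{12}$$

Let $\gamma\propto e^{-\beta\langle\sigma-y,L_B(\sigma-y)\rangle}$ on $(\mathbb Z+\frac12)^B$. Given the spins outside $B$, the distribution of $\sigma_B$ is $\gamma$ conditioned on the event $\mathcal W=\{\max_{v\in B}|\sigma_v|<Q/2\}$. By Poisson summation, the normalizing constant of $\gamma$ is a constant multiple of

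$$\Theta(y)=\sum_{q\in\mathbb Z^B}e^{-\pi^2\langle q,\Gamma_Bq\rangle/\beta}\cos2\pi\langle q,y-\tfrac12\mathbf 1\rangle.$$

Since $\langle q,\Gamma_Bq\rangle\ge|q|^2/(2\Delta)$ and $|B|\le\beta^{-C}$, we have $\Theta=1+o(1)$ uniformly in $y$.

Differentiating twice in $y_o$ gives $\gamma[Y^2]-2\beta\Delta=\partial_o^2\Theta/\Theta$. Only those $q$ with $q_o\ne0$ contribute to $\partial_o^2\Theta$. Consider such a $q\ne\pm e_o$.

- If it has constant sign, then $\langle q,\Gamma_Bq\rangle\ge\Gamma_B(o,o)+1/\Delta$.
- Otherwise, testing against $e_u-e_v$ as in Proposition 4.2 gives $\langle q,\Gamma_Bq\rangle\ge2/(\Delta+1)$.

By (2) and the bound $|q|^2/(2\Delta)$, in both cases $\langle q,\Gamma_Bq\rangle\ge g+c|q|^2$. The terms $q=\pm e_o$ therefore dominate:

$$\gamma[Y^2]-2\beta\Delta=8\pi^2e^{-\pi^2\Gamma_B(o,o)/\beta}\big(\cos2\pi y_o+o(1)\big).$$

Let $\bar\nu$ be obtained from $\nu$ by redrawing $\sigma_B$ from $\gamma$. By (12), for small $\beta$,

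$$\bar\nu[Y^2]\ge2\beta\Delta+e^{-\pi^2g/\beta}. \tag{13}$$

It remains to restore the restriction to $\mathcal W$. Completing the square gives $\gamma[e^{\langle h,\sigma-y\rangle}]\le2e^{\langle h,\Gamma_Bh\rangle/(4\beta)}$. Thus each moment of $Y$ under $\bar\nu$ is bounded uniformly in $\beta\le1$. Together with (10) and (11), it also gives $\bar\nu[e^{\lambda\sigma_v}]\le2e^{\lambda^2g/(4\beta)}$ for $v\in B$. Consequently,

$$\bar\nu(\mathcal W^c)\le4|B|e^{-\beta Q^2/(4g)}\le4|B|e^{-\kappa^2/(4g\beta)}.$$

The hypothesis $\kappa>2\pi g$ says exactly that $\kappa^2/(4g)>\pi^2g$. Hölder's inequality, with a high enough moment of $Y$, then shows that $\bar\nu[Y^2\mathbf 1_{\mathcal W^c}]=o(e^{-\pi^2g/\beta})$. By (13),

$$\nu[Y^2]\ge\bar\nu[Y^2\mathbf 1_{\mathcal W}]>2\beta\Delta,$$

a contradiction. □

From now on, $Q$ and $\beta\in[\kappa/Q,\beta_0]$ are fixed, and constants may depend on them.

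**Proposition 4.8.** *In the lattice case, $\mu(\mathcal M)\le\exp(-c\ell^{d-2})$ on all tori of sufficiently large even side $\ell$.*

*Proof.* Otherwise, $I_\ell=-\ln\mu(\mathcal M)$ is $o(\ell^{d-2})$ along a subsequence. The measures $\nu_\ell=\mu(\cdot\mid\mathcal M)$ are translation invariant, and along a further subsequence they converge locally to some $\nu$. By Jensen's inequality, every function $F$ satisfies

$$\nu_\ell[F]\le I_\ell+\ln\mu[e^F]. \tag{14}$$

We show that $\nu$ is a centred Gibbs measure, contrary to Lemma 4.7. In the first two steps, $F$ is the sum of $\Omega(n)$ well-separated translates of a local function $\phi$, so that $I_\ell$ is negligible.

*The Gibbs property.* Take $\phi=\lambda(u-\mu[u\mid\sigma_{B^c}])$, where $u$ is local and $B$ is finite. Given the spins outside all the translates of $B$, the translates of $\phi$ are independent and have mean zero under $\mu$. Hoeffding's lemma and (14) give $\nu[\phi]\le C_u\lambda^2$. Letting $\lambda\to0$ from both sides gives the DLR equations.

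*Condition (a).* Take $\phi=\ln(1-t+te^{\langle Lf,\sigma\rangle})$ with $0<t<1$. The translates of $f$ are orthogonal for the form $L$. Expanding the product $e^F$ and applying Theorem 4.3 to each term, we obtain

$$\nu[\phi]\le\ln\big(1-t+te^{\langle f,Lf\rangle/(4\beta)}\big).$$

Divide by $t$ and let $t\to0$.

*Condition (b).* Let $h$ be a finitely supported probability vector, and let $H$ be the matrix whose rows are its translates on the torus. Put $X=H(\sigma-\bar\sigma\mathbf 1)$, where $\bar\sigma$ is the average spin. With $L^+$ the pseudoinverse and $M=HL^+H^{\mathsf T}/(2\beta)$, Theorem 4.3 gives $\mu[e^{\langle\xi,X\rangle}]\le e^{\langle\xi,M\xi\rangle/2}$.

We have $\|M\|\le C\ell^2$. Integrating over $\xi\sim N(0,2\lambda I)$, where $\lambda=c\ell^{-2}$ with $c$ small, yields

$$\mu[e^{\lambda|X|^2}]\le\det(I-2\lambda M)^{-1/2}\le e^{2\lambda\operatorname{tr}M}.$$

By (14),

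$$\nu_\ell[(\langle h,\sigma\rangle-\bar\sigma)^2]\le\frac{I_\ell}{\lambda n}+\frac{\langle h,L^+h\rangle}\beta.$$

Here $|\bar\sigma|\le Q/n$ and $I_\ell/(\lambda n)\to0$. Also $L^+\to\Gamma$ entrywise, since $d\ge3$. Hence $\nu[\langle h,\sigma\rangle^2]\le\langle h,\Gamma h\rangle/\beta$. Taking $h=h_v^B$ and using (10) proves (b). □

For random regular graphs, we use the description of moments by matrix norms from Galanis, Štefankovič, Vigoda and Yang [6]. The additional observation is that a maximizer yields a Gibbs measure satisfying (a).

**Proposition 4.9.** *In the tree case, a random $\Delta$-regular graph satisfies $\mu(\mathcal M)\le e^{-cn}$ with probability tending to one along even $n$.*

*Proof.* In $L^2(\mathbb R)$, let $\varphi_t(s)=(4\beta/\pi)^{1/4}e^{-2\beta(s-t)^2}$, so that $\langle\varphi_t,\varphi_{t'}\rangle=e^{-\beta(t-t')^2}$. With $k$ running over the $Q$ spin values, put

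$$\Lambda=\max_{\|\psi\|=1}\sum_k|\langle\varphi_k,\psi\rangle|^\Delta.$$

A maximizer lies in the span of the $\varphi_k$. Comparison with $|\psi|$ shows that it has constant sign, which we take to be positive. The numbers $r_k=\langle\varphi_k,\psi\rangle>0$ satisfy the Lagrange condition

$$\sum_ke^{-\beta(j-k)^2}r_k^{\Delta-1}=\Lambda r_j.$$

Hence the following marginals on finite subtrees $B$ are consistent, and they define a Gibbs measure on $\mathbb T_\Delta$:

$$\nu(\sigma_B)=\Lambda^{-|B|}\prod_{uv\in E(B)}\langle\varphi_{\sigma_u},\varphi_{\sigma_v}\rangle\prod_{v\in B}\langle\varphi_{\sigma_v},\psi\rangle^{\Delta-\deg_Bv}. \tag{15}$$

We check (a). By Hölder's inequality and translation invariance of the $L^2$ norm, for any real $t$,

$$\Big|\sum_k\prod_{i=1}^\Delta\langle\varphi_{k-t},\psi_i\rangle\Big|\le\Lambda\prod_{i=1}^\Delta\|\psi_i\|.$$

Let $B$ contain the support of $f$ and its neighbours. Replace each $\varphi_{\sigma_v}$ in (15) by $\varphi_{\sigma_v-f_v}$, and sum over the spins from the leaves inward. By the last inequality, the total is at most one. That is,

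$$\nu[e^{2\beta\langle Lf,\sigma\rangle-\beta\langle f,Lf\rangle}]\le1,$$

which is (a).

Along paths of the tree, $\nu$ is a stationary Markov chain with positive transition probabilities. If its mean were zero, then $\nu[\sigma_u\sigma_v]$ would tend to zero with the distance. Since the largest atom of $h_v^B$ tends to zero, (b) would hold as well. By Lemma 4.7, therefore,

$$\sum_kk\,|\langle\varphi_k,\psi\rangle|^\Delta\ne0\qquad\text{for every maximizer }\psi. \tag{16}$$

Now generate the graph by the configuration model. Let $Z(\mathcal A)=\sum_{\sigma\in\mathcal A}e^{-\beta\langle\sigma,L\sigma\rangle}$, and let $Z$ be the full sum. Wick's formula, in polar coordinates, gives

$$\mathrm E[Z(\mathcal A)]=c_n\int\sum_{\sigma\in\mathcal A}\prod_v\langle\varphi_{\sigma_v},\psi\rangle^\Delta\,d\psi.$$

Here $\psi$ is uniform on the unit sphere of the span. The constant is $c_n=\mathrm E|\xi|^{\Delta n}/(\Delta n-1)!!$ for a standard Gaussian vector $\xi$ in the span, so that $1\le c_n\le n^C$.

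Take $\mathcal A=\mathcal M$. In a small neighbourhood of the compact set of maximizers, (16) and Hoeffding's inequality bound the absolute value of the integrand by $\Lambda^ne^{-cn}$. Elsewhere it is at most $(\Lambda-c)^n$. Thus

$$\mathrm E[Z(\mathcal M)]\le\Lambda^ne^{-cn}.$$

For the full sum, the integrand is nonnegative because $n$ is even. A $1/n$-neighbourhood of a maximizer then gives $\mathrm E[Z]\ge n^{-C}\Lambda^n$. The same formula with the vectors $\varphi_j\otimes\varphi_k$ gives $\mathrm E[Z^2]\le n^C\Lambda^{2n}$, since by Minkowski's inequality the corresponding maximum is $\Lambda^2$. By the Paley–Zygmund inequality, $Z\ge n^{-C}\Lambda^n$ with probability at least $n^{-C}$.

Switching two edges changes $\ln Z$ by a bounded amount. Hence $\ln Z$ is within $n^{2/3}$ of its mean, except with probability $e^{-cn^{1/3}}$ [17]. It follows that $Z\ge\Lambda^ne^{-o(n)}$ with probability tending to one. Markov's inequality now bounds $\mu(\mathcal M)=Z(\mathcal M)/Z$. Finally, the configuration model is simple with probability bounded away from zero [17]. □

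Theorem 1.2 follows from Propositions 4.8 and 4.9 together with Lemma 3.2.

For Corollary 1.3, the lower bounds on $\beta^*(Q)$ follow from Theorem 1.1, the two facts in Section 2.1, and (2). The upper bounds for even $Q$ follow from Theorem 1.2 with $\beta=\kappa/Q$. For odd $Q$, use the convex fields that forbid the level $Q$ and vanish elsewhere, and apply Theorem 1.2 with $Q-1$ levels.
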